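# The Limits of Fairness Transfer across Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

*If a model is almost fair for the attributes we observe, can we finish debiasing it without harming a group we do not observe?* Schumann et al. (2019) debias models by matching score distributions across groups, and they bound the unfairness for a new attribute using divergences between domains. We ask when those divergences can be replaced by the size of the bias being removed.

For one source attribute, or two binary ones, they can: optimal debiasing increases the target gap by at most a constant times the original source gap. For four binary attributes, or two categorical ones, no bound of this kind exists. An arbitrarily small source gap can start a chain reaction through the score distribution. In one example, a group forming 1% of the negatively labeled population goes from exact parity at every threshold to a false positive rate gap above 0.82. Equalizing rates at a single operating point does not have this instability.

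## 1 Introduction

Models are debiased for the attributes that were recorded, and they are then applied to people who differ in many other ways. Schumann et al. [12] treat this as domain adaptation. They bound the equal opportunity gap in a target domain by the gap in a source domain, plus divergences between corresponding groups. They train with *fairness heads* that penalize the maximum mean discrepancy (MMD) between the groups' score distributions. They also observe *natural transfer*: a head for gender can help race.

Their bound says little about that observation. Suppose that the source attribute is a feature and is independent of the target attribute. A hypothesis that reads this feature already makes the two divergence terms sum to at least 1, so the bound is vacuous.

There is a natural candidate for a better guarantee. Take income prediction, and suppose that the most accurate score has very small gaps for the recorded attributes. Only a very small correction seems necessary, so no other group should be affected much. We study this in three settings.

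**Few binary attributes:** There are heads for gender and binarized race, the two attributes used in [12].

**More or richer attributes:** There are heads for four binary attributes, or for two categorical ones such as region and occupation.

**A fixed operating point:** Error rates are equalized at one threshold only.

Our contributions are as follows.

1. **A divergence-free bound:** In the first setting the intuition is correct, with small explicit constants (Theorem 1).
2. **A limit on all such bounds:** In the second setting, optimal debiasing can turn an arbitrarily small source gap into a nearly maximal target gap. The attributes and their proportions stay fixed as the source gap shrinks (Theorem 2). This is our main result.
3. **The cause:** In the third setting a linear bound holds for any fixed set of attributes (Proposition 3). The instability therefore comes from matching whole score distributions.

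## 2 Related Work

**Fairness under Domain Shift.** After [12], Chen et al. [3] and An et al. [1] gave transfer guarantees under assumptions that relate the source and target distributions. We assume no relation between the source and target attributes.

**Optimal Debiasing.** Prost et al. [10] develop MMD heads further. For demographic parity with one attribute, the optimal fair regressor is given by a Wasserstein barycenter and preserves the order within each group [5, 9]. The one-attribute case of Theorem 1 follows easily from this kind of order preservation. Hu et al. [7] study sequential corrections for several attributes, and Yang et al. [14] characterize optimal binary classifiers for several attributes. We study the stability of the optimal *score* under several separate heads.

**Harm to Unobserved Groups.** The closest work shows that debiasing can hurt groups it ignores. Kearns et al. [8] show that marginal fairness can hide unfairness on intersections. Smirnov et al. [13] show that a quota on one attribute can harm a subgroup defined by a hidden one. Chen et al. [4] find experimentally that fairness for an unconsidered attribute often declines. These results leave open whether the harm must vanish with the bias being corrected. To our knowledge, Theorem 2 is the first to show that it need not, for exactly optimal scores and fixed attributes.

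Our constructions borrow the idea of a self-reproducing backlog from unstable queueing networks [11]. One of them uses the network of Braess's paradox [2].

## 3 Problem Formulation

A person has features $Z$, a label $Y\in\{0,1\}$, and a binary target attribute $A_T$. The features include finite-valued source attributes $A=(A_1,\dots,A_k)$. We call each value of $A$ a *cell*.

The most accurate score is $\eta=\Pr(Y=1\mid Z)$. We assume that it is bounded away from 0 and 1, and write $\rho=\eta/(1-\eta)$ for its odds. As in [12], equal opportunity refers to false positive rates (FPRs). **From now on, all probabilities and expectations are conditional on $Y=0$.** Let $q=\Pr(A_T=1)\in(0,1)$.

A *score* $f\in[0,1]$ is any function of $Z$, possibly randomized. Its gap for an attribute $B$ is the largest FPR difference at any threshold:

$$\Delta_B(f)=\sup_t\,\max_{\alpha,\alpha'}\,\bigl|\Pr(f>t\mid B=\alpha)-\Pr(f>t\mid B=\alpha')\bigr|.$$

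Set $\Delta_S=\sum_j\Delta_{A_j}$ and $\Delta_T=\Delta_{A_T}$. Thus $\Delta_S(f)=0$ means that $f$ is independent of each $A_j$ separately.

Let $\ell$ be the log loss or the squared loss. Up to a positive factor, the expected loss over both labels is

$$L(f)=\mathbb E\,[\ell(f,0)+\rho\,\ell(f,1)].$$

Training with one fairness head per source attribute minimizes

$$L(f)+\lambda\sum_j\sum_{\alpha<\alpha'}\mathrm{MMD}^2\bigl(f\mid A_j=\alpha,\ f\mid A_j=\alpha'\bigr),\tag{1}$$

where the kernel is continuous and characteristic on $[0,1]$, for example Gaussian. A *debiased score* is a solution for $\lambda=\infty$, that is, a minimizer of $L$ subject to $\Delta_S(f)=0$. Minimizers exist by weak compactness of the laws of $(A,\eta,f)$.

If $\Delta_S(\eta)=0$, the debiased score is $\eta$ itself. We therefore look for a guarantee of the form

$$\Delta_T(f)\le\Delta_T(\eta)+\epsilon.\tag{2}$$

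Must $\epsilon$ tend to zero with $\Delta_S(\eta)$?

## 4 Bounds on Fairness for the Target Attribute

Proofs are in Appendix A. We begin with the cases in which the answer is yes.

**Theorem 1.** *Suppose that $\eta$ has no atoms. Let $C=1$ if there is one source attribute, with any number of values, and let $C=3$ if there are two binary source attributes. In both cases, every debiased score satisfies*

$$\Delta_T(f)\le\Delta_T(\eta)+\frac{C}{4q(1-q)}\,\Delta_S(\eta).$$

The bound holds for all target attributes at once. It has no divergence term, and it does not depend on the source proportions or on the density of $\eta$. The next theorem shows how far it can be extended.

**Theorem 2.** *Consider either of the following settings:*

- *(a) four binary source attributes with $\Pr(A_j=1)$ equal to $\frac8{18},\frac6{18},\frac6{18},\frac7{18}$, and $C=18$;*
- *(b) two source attributes, each with one value of probability $\frac1{49}$ and 24 values of probability $\frac2{49}$, and $C=500$.*

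*For every $q\in(0,1/C)$ and every $\delta>0$, there is a population with atomless $\eta$ such that*

$$\Delta_S(\eta)\le\delta,\qquad \Delta_T(\eta)=0,\qquad\text{but}\qquad \Delta_T(f)>1-Cq$$

*for every debiased score $f$. The last inequality also holds for every minimizer of (1) once $\lambda$ is large enough.*

First, $q$ and the source proportions do not depend on $\delta$. So no function of $\Delta_S(\eta)$ that tends to zero, however slowly, can serve as $\epsilon$ in (2).

Second, the constraints do not force the harm. In these populations, exact source fairness can be reached by changing the scores of at most a $\delta$ fraction of people. The harmful solution is chosen because it is more accurate.

Third, dependence among the source attributes is not essential. In (a) they can be made mutually independent, at the price of dividing the target gap by 53.

## 5 Modeling for Stable Transfer

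One way to avoid the instability is to constrain only the decision that will be used.

**Proposition 3.** *Fix the number and ranges of the source attributes. There is a constant $C$ with the following property. Let $g_0=\mathbf 1\{\eta>t\}$, where $\Pr(\eta=t)=0$. Let $g$ be a most accurate randomized classifier whose FPR in every source group equals the overall FPR of $g_0$. Then*

$$\Delta_T(g)\le\Delta_T(g_0)+\frac{C}{q(1-q)}\,\Delta_S(g_0).$$

Each threshold is thus stable when treated alone. A score must serve all thresholds with nested acceptance sets, and this lets a correction grow as it passes from one threshold to the next.

Another option is a single head on the joint attribute $A$. Theorem 1 then applies, with the intersectional gap $\Delta_A(\eta)$ in place of the marginal gaps.

## 6 Synthetic Examples

We now build the populations for Theorem 2. A set of people is described by its vector of masses over the cells. We write $|b|$ for the total mass of $b$ and normalize at the end. A nonnegative vector is *balanced* if every source attribute has its prescribed proportions in it.

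The population consists of *levels* $b_1,\dots,b_{n+1}$. Level $i\le n$ has odds $1-\xi^i$, for a small $\xi>0$, and the top level has odds 1. The people who receive any one debiased score must form a balanced vector. Hence people on an unbalanced level have to be pooled with people from other levels.

Appendix A shows that, for small $\xi$, the optimizer forms these pools from the bottom up by the following rule. Let $r$ range over the vertices of the polytope of balanced vectors of some fixed total mass. Let $S$ range over the nonempty subsets of the support of $r$. If $w$ is what remains of the current level, the optimizer solves

$$\max_{y\ge0}\ \sum_{r,S}y_{r,S}\,r(S)^2\quad\text{subject to}\quad\sum_{r,S}y_{r,S}\,r\mathbf 1_S=w.\tag{3}$$

Here $r(S)=\sum_{a\in S}r(a)$. The cells in $S$ are filled from the current level, and the other cells are filled from above. The *load* of $y$ is $\sum y_{r,S}\,r$, the vector of all people used.

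Call $(b_i,c_i)_{i\le n}$ a *cascade* if, for each $i$, program (3) with

$$w_i=\Bigl(\sum_{j\le i}b_j-\sum_{j<i}c_j\Bigr)_+$$

is feasible and all its maximizers have load $c_i$. Since $c_n\ge w_n$, we have $\sum c_i\ge\sum b_i$. We complete the population with

$$b_{n+1}=\sum_{i\le n}(c_i-b_i)+Kr_*,\tag{4}$$

for a balanced vector $r_*$ and some $K\ge0$. The whole population is then balanced.

### 6.1 Four Binary Attributes

We use the seven cells in the table below. The last five are affinely independent, so a balanced vector of mass 18 is determined by its first two entries. It equals

$$(x,\ z,\ 5-x-2z,\ 6-x-3z,\ 5+x+2z,\ 1+z,\ 1+z).$$

The nonnegative vectors of this form make up a quadrilateral with the following vertices.

| | 1111 | 1110 | 0111 | 1000 | 0000 | 1101 | 1011 |
|---|---|---|---|---|---|---|---|
| $r_0$ | 0 | 0 | 5 | 6 | 5 | 1 | 1 |
| $r_1$ | 5 | 0 | 0 | 1 | 10 | 1 | 1 |
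| $r_2$ | 0 | 2 | 1 | 0 | 9 | 3 | 3 |
| $r_3$ | 3 | 1 | 0 | 0 | 10 | 2 | 2 |

Write $r_3=w+h$, where $w=(3,1,0,0,0,0,0)$ and $h=(0,0,0,0,10,2,2)$. We think of $h$ as the partners who balance $w$.

**One step.** To solve (3) for $w$, charge 5 per unit of cell 1111 and 2 per unit of cell 1110. The constraint fixes the total charge. The value $r(S)^2$ equals the charge of $r\mathbf 1_S$ for $(r_1,\{1111\})$ and for $(r_2,\{1110\})$. It is strictly smaller for the three possible sets $S$ in $r_3$, since $9<15$, $1<2$ and $16<17$. The unique maximizer therefore has load

$$\tfrac35r_1+\tfrac12r_2=w+1.05\,h+(0,0,0.5,0.6,0,0,0).\tag{5}$$

In other words, a level that has lost its partners takes 5% more partners than it lost.

**The cascade.** Put $m_i=1.05^{\,i-1}$ and

$$b_1=w,\qquad b_i=m_ir_3\ \ (2\le i\le n),\qquad c_i=m_i\bigl(\tfrac35r_1+\tfrac12r_2\bigr).$$

By (5), step $i<n$ takes exactly the partners of level $i+1$. Hence $w_i=m_iw$ for all $i\le n$, and this is a cascade. Among the first $n$ levels only the smallest is unbalanced, yet every one of them is split.

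Take $r_*=r_3$ and *mark* the cells 0111 and 1000, which do not occur in $r_*$. Their mass in the top level is $\beta=1.1\sum m_i$, and

$$\sum|c_i|=19.8\sum m_i=18\beta.$$

### 6.2 Two Categorical Attributes

Form a directed graph with an origin $o$, an end $e$, and four gadgets in parallel. Each gadget has its own nodes $v_1,\dots,v_6$, an upper path $o\,v_1v_2v_3\,e$, a lower path $o\,v_4v_5v_6\,e$, and a bridge $v_3v_4$.

The cells are the arcs, together with a loop at each of the 24 inner nodes. The two attributes are the tail and the head. Each inner node has proportion $2/49$ in both attributes. The value $o$ of the tail and the value $e$ of the head have proportion $1/49$.

A vector of mass 49 is balanced exactly when its arcs form a unit flow from $o$ to $e$ and each loop has mass 2 minus the flow through its node. The vertices therefore correspond to the twelve paths from $o$ to $e$. Write $r_i^{\rm up},r_i^{\rm low},r_i^{\rm br}$ for the vertices given by the upper, lower and bridge paths of gadget $i\bmod4$.

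**One step.** Let $w$ have unit mass on the eight non-bridge arcs of one gadget. Charge 1 for each of $v_3e$ and $ov_4$, and 6 for each of the other six arcs. No path contains both cheap arcs. Suppose that $S$ contains $j$ expensive arcs.

- If $S$ has no cheap arc, its value is $j^2\le6j$, with equality only for $j=6$.
- If $S$ has a cheap arc, then $j\le3$ and its value is $(j+1)^2\le6j+1$, with equality only for $j=0$.

Each of the three sets attaining equality lies on exactly one path. The unique maximizer thus has load $r^{\rm up}+r^{\rm low}+r^{\rm br}$.

**The cascade.** Put $m_i=1.1^i$ for $i\ge1$ and $m_i=0$ otherwise. For $n\ge4$, let

$$b_i=m_i(r_i^{\rm up}+r_i^{\rm low})+m_{i-4}\,r_i^{\rm br},\qquad c_i=m_i(r_i^{\rm up}+r_i^{\rm low}+r_i^{\rm br}),$$

and then delete all loops from $b_1,b_2,b_3$. Apart from the deleted loops,

$$\sum_{j\le i}b_j-\sum_{j<i}c_j=m_i(r_i^{\rm up}+r_i^{\rm low})-\sum_{j=1}^3m_{i-j}\,r_{i-j}^{\rm br}.$$

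For $i\ge4$, every loop entry is at most $4m_i-m_{i-1}-2m_{i-2}-2m_{i-3}<0$. For $i\le3$, the loop entries are nonpositive because of the deletion. So $w_i$ has mass $m_i$ on the eight non-bridge arcs of gadget $i\bmod 4$ and is zero elsewhere. This is again a cascade.

Take $r_*=r_1^{\rm up}$ and mark the bridges. Their mass in the top level is $\beta=\sum_{j=0}^3m_{n-j}>3.4\,m_n$, and

$$\sum|c_i|=147\sum m_i\le1617\,m_n<500\beta.$$

In both examples, the marked people start in the top level and are all pulled out of it. They will make up the target group in that level.

## 7 Conclusion

For optimal debiasing with one attribute or two binary attributes, fairness for any other attribute can be bounded without divergence terms. With four binary attributes or two categorical ones, even a vanishing source gap gives no such guarantee.

Our results concern population optima over unrestricted scores. In the examples, the scores crowd near $1/2$, so the damage is to rankings and thresholded decisions while the numerical scores move little. The required head weight depends on $\delta$. We leave open the case of exactly three binary attributes, as well as the smallest ranges for which two categorical attributes fail.

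## A Proofs

For both losses, $\ell(t,0)+v\,\ell(t,1)$ has the unique minimizer $t=v/(1+v)$. So the unique best score that is a function of a variable $W$ has odds $\mathbb E[\rho\mid W]$. We call it the *calibrated* function of $W$.

Let $f$ be a debiased score, and let $U$ be its quantile rank, with ties broken by independent randomness. Then $U$ is uniform on $[0,1]$ and independent of each $A_j$. Also $f=Q(U)$ for a nondecreasing function $Q$. Every function of $U$ has zero source gap, so optimality implies that $Q(U)$ is the calibrated function of $U$.

Events below may depend on $Z$, $U$ and auxiliary randomness. In particular, we can thin an event at random to reduce its probability.

**Lemma 1.** *Let $E_1\subseteq\{U<\tau\}$ and $E_2\subseteq\{U>\tau\}$ have equal positive probability. Suppose that each $A_j$ has the same law on both events and is independent of $U$ on each. If $\rho\ge s$ on $E_1$ and $\rho\le s$ on $E_2$, then $\rho=s$ almost surely on both.*

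*Proof.* Define $U'$ by giving each person in $E_1$ a fresh draw from the law of $U$ on $E_2$, and vice versa. Elsewhere let $U'=U$. Then $(A_j,U')$ has the same law as $(A_j,U)$ for each $j$. Hence

$$L(Q(U'))-L(Q(U))=\mathbb E\bigl[(\rho-s)\bigl(\ell(Q(U'),1)-\ell(Q(U),1)\bigr)\bigr]\le0,$$

where the inequality holds because $\ell(\cdot,1)$ is decreasing. So $Q(U')$ is also a debiased score, and it must be the calibrated function of $U'$. It follows that $\mathbb E[\rho;U'<\tau]=\mathbb E[\rho;U<\tau]$. This says that $\mathbb E[\rho;E_2]=\mathbb E[\rho;E_1]$, which proves the claim. ∎

Taking both events inside one cell gives **order preservation**. Within each cell and for each $\tau$, the people with $U<\tau$ have odds no larger than those with $U>\tau$, up to null sets.

### A.1 Proof of Theorem 1

For $\tau\in[0,1]$, choose $s=s(\tau)$ with $\Pr(\rho<s)=\tau$, and define

$$u_a(\tau)=\Pr(A=a,\ U<\tau)-\Pr(A=a,\ \rho<s).$$

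Since $\rho$ has no atoms, order preservation makes $\{U<\tau\}$ and $\{\rho<s\}$ nested within each cell. Their symmetric difference therefore has probability $\|u(\tau)\|_1$.

The signed target gap of an event $E$ is $\bigl(\Pr(E,A_T=1)-q\Pr(E)\bigr)/\bigl(q(1-q)\bigr)$. The two events above have equal probability, and every event $\{f\le t\}$ has the form $\{U<\tau\}$. Thus

$$\Delta_T(f)\le\Delta_T(\eta)+\frac{\sup_\tau\|u(\tau)\|_1}{2q(1-q)}.\tag{6}$$

**One attribute.** Here $u_a=\Pr(A=a)(\tau-\tau_a)$, where $\tau_a=\Pr(\rho<s\mid A=a)$. The variable $\tau_A$ has mean $\tau$ and range at most $\Delta_S(\eta)$. Its mean absolute deviation, which is $\|u\|_1$, is then at most $\Delta_S(\eta)/2$. Now apply (6).

**Two binary attributes.** Let $p_j=\Pr(A_j=1)$, and relabel so that $0<p_2\le p_1\le1/2$. Given $U=\tau$, the cell probabilities are

$$\pi_{11}=x,\qquad\pi_{01}=p_2-x,\qquad\pi_{10}=p_1-x,\qquad\pi_{00}=1-p_1-p_2+x$$

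for some $x=x(\tau)$. In particular, $\pi_{00}\ge\pi_{11}$, $\pi_{10}\ge\pi_{01}$, and $\pi_{11}+\pi_{01}>0$.

Put $d=\Delta_S(\eta)/8$ and $\kappa=(u_{00}+u_{11}-u_{01}-u_{10})/4$. We have

$$\sum_au_a=0,\qquad|u_{10}+u_{11}|\le\tfrac14\Delta_{A_1}(\eta),\qquad|u_{01}+u_{11}|\le\tfrac14\Delta_{A_2}(\eta).$$

It follows that

$$\text{each of }u_{00},\ u_{11},\ -u_{01},\ -u_{10}\text{ is within }d\text{ of }\kappa.\tag{7}$$

Call $\tau\in(0,1)$ a *switch* if, for all $\theta>0$, cell 11 has positive mass at ranks in $(\tau-\theta,\tau)$ and cell 01 has positive mass at ranks in $(\tau,\tau+\theta)$.

We claim that $\kappa\le d$ at every switch. Otherwise (7) gives $u_{00},u_{11}>0>u_{01},u_{10}$. Take $0<\theta<\min_a|u_a|$. By order preservation, people in cells 00 and 11 with ranks in $(\tau-\theta,\tau)$ have $\rho>s$. Likewise, people in cells 01 and 10 with ranks in $(\tau,\tau+\theta)$ have $\rho<s$.

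Let $E_1$ consist of cell 11 in the first interval, together with an equal density of cell 00 at each rank. Let $E_2$ consist of cell 01 in the second interval, together with an equal density of cell 10. The inequalities on $\pi$ make this possible. On both events, each $A_j$ is a fair coin independent of $U$. After thinning to equal probability, they contradict Lemma 1. This proves the claim.

Note also that $\kappa(0)=\kappa(1)=0$. If $\tau\in(0,1)$ is not a switch, one of two cases holds.

- Cell 11 has no mass on some interval $(\sigma,\tau)$. Take $\sigma$ minimal. Then $\sigma$ is 0 or a switch, and $u_{11}(\tau)\le u_{11}(\sigma)$.
- Cell 01 has no mass on some interval $(\tau,\sigma)$. Take $\sigma$ maximal. Then $\sigma$ is 1 or a switch, and $-u_{01}(\tau)\le-u_{01}(\sigma)$.

In either case, (7) gives $\kappa(\tau)\le\kappa(\sigma)+2d\le3d$. Exchanging the roles of $(11,00)$ and $(01,10)$ gives $\kappa\ge-3d$. Therefore

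$$|u_{00}|+|u_{11}|=\max\bigl(2|\kappa|,\ |u_{00}-u_{11}|\bigr)\le6d,$$

and the same bound holds for the other two cells. So $\|u\|_1\le12d=\frac32\Delta_S(\eta)$, and (6) completes the proof. ∎

### A.2 Proof of Theorem 2

We first justify the bottom-up rule of Section 6.

**Lemma 2.** *Fix a cascade and complete it by (4). For all sufficiently small $\xi$, there is $t_*<1/2$ with the following property. Every debiased score equals $1/2$ on a part of the top level with cell vector $Kr_*$, and is below $t_*$ on everyone else.*

*Proof.* **Reduction to a linear program.** A *pool* is a probability distribution on (cell, level) pairs whose cell marginal is balanced. Pools form a polytope. In an extreme pool, each cell uses only one level and the cell marginal is a vertex of the balanced polytope. Write $v_P$ for the mean odds of a pool $P$, and put

$$H(v)=\min_t\,[\ell(t,0)+v\,\ell(t,1)].$$

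Suppose that $\Delta_S(f)=0$. The conditional law of (cell, level) given $f$ is then almost surely a pool. Decomposing these laws into extreme pools writes the population as $\sum_Py_PP$ with $y\ge0$. Up to normalization,

$$L(f)\ge\sum_Py_PH(v_P),$$

with equality exactly when each pool $P$ receives the score $v_P/(1+v_P)$. Conversely, any such decomposition defines a score with zero source gap that attains this value.

Debiased scores therefore come from the decompositions $y$ that minimize $\sum y_PH(v_P)$. The feasible $y$ form a polytope that does not depend on $\xi$.

The sums $\sum y_P$ and $\sum y_Pv_P$ are fixed. So we may instead maximize $\sum y_P\Psi(1-v_P)$, where

$$\Psi(x)=H(1)-H'(1)x-H(1-x)=\gamma x^2+O(x^3).$$

For log loss $H(v)=(1+v)\ln(1+v)-v\ln v$, and for squared loss $H(v)=v/(1+v)$. In both cases $\gamma>0$.

**Stages.** The *stage* of an extreme pool is the lowest level it uses. If $P$ has stage $i\le n$ and puts mass $\alpha$ on level $i$, then

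$$1-v_P=\alpha\xi^i+O(\xi^{i+1}),\qquad\Psi(1-v_P)=\gamma\alpha^2\xi^{2i}+O(\xi^{2i+1}).\tag{8}$$

For small $\xi$, earlier stages thus receive strictly lower scores, and stage $n+1$ receives $1/2$. Choose $t_*$ strictly between $1/2$ and the scores of all extreme pools of stage at most $n$.

It remains to show that, for small $\xi$, the pools of stage $i\le n$ in every optimal $y$ have total cell vector $c_i$. This condition is linear in $y$, and the feasible polytope has finitely many vertices. So it suffices to treat a fixed $y$ that is optimal along a sequence $\xi\to0$.

**Induction.** Assume the claim for the stages before $i$. By order preservation, those stages use the lowest people in each cell. They exhaust all levels below $i$ and leave exactly $w_i$ of level $i$. The stage-$i$ pools of $y$ therefore give a feasible point of (3) for $w_i$.

Build a competitor that agrees with $y$ before stage $i$. For $j=i,\dots,n$, it uses a maximizer of (3) for $w_j$ and fills the cells outside $S$ with the lowest remaining people. This is feasible: step $j$ uses $c_j$ and, for $j<n$, leaves $w_{j+1}$ of the next level. The final remainder is the balanced vector $Kr_*$.

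The contributions of the stages before $i$ are identical in the two solutions. By (8), the remaining contribution in each is a common positive constant times $\xi^{2i}$ times its value in (3) for $w_i$, plus $O(\xi^{2i+1})$. Letting $\xi\to0$ shows that the stage-$i$ pools of $y$ maximize (3). Their load is therefore $c_i$. ∎

*Proof of Theorem 2.* Use the cascade of Section 6.1 for (a) and that of Section 6.2 for (b). In both, $M=\sum|c_i|$ satisfies $M\le C\beta<\beta/q$. At $K=0$ the top level has mass at most $M$, so we can choose $K$ to give it mass exactly $\beta/q$. The total mass $N$ is then at least $\beta/q$.

**The original gaps.** In the top level, set $A_T=1$ exactly on the marked cells. In the other levels, let $A_T$ be an independent Bernoulli($q$) variable that is not a feature. Then $A_T$ has mean $q$ on every level, so $\Delta_T(\eta)=0$.

Each partial sum $b_1+\dots+b_i$ differs from a balanced vector by a mass that is bounded independently of $n$. The difference is at most $h$ in (a), and at most the deleted loops in (b). The source proportions are fixed, so $\Delta_S(\eta)=O(1/N)$. Since $N\to\infty$ with $n$, we can fix $n$ so that $\Delta_S(\eta)\le\delta$. Then fix $\xi$ as in Lemma 2.

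**The gap after debiasing.** The people scored above $t_*$ lie in the top level and have cell vector $Kr_*$. None of them is marked, so all have $A_T=0$. Their mass is $N-M$. The target gap at $t_*$ is therefore

$$\frac{1-M/N}{1-q}\ \ge\ \frac{1-Cq}{1-q}\ >\ 1-Cq.\tag{9}$$

**Removing atoms and allowing finite weights.** Add an independent uniform feature $\omega\in[0,1]$, and increase each person's odds by $\zeta\omega$. For small $\zeta>0$ the levels do not overlap. Then $\eta$ is atomless, and $\Delta_S(\eta)$ and $\Delta_T(\eta)$ are unchanged.

Take any sequence of minimizers of (1) with $\zeta\to0$ and $\lambda\to\infty$, allowing $\lambda=\infty$. Along a subsequence, the laws of (cell, level, score) converge weakly. Compare each minimizer with a debiased score for $\zeta=0$. This shows that the MMD terms tend to zero and that the limit superior of the losses is at most the optimum for $\zeta=0$.

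MMD is weakly continuous, and the loss is lower semicontinuous and nondecreasing in $\zeta$. Hence the limit is a debiased score for $\zeta=0$. By Lemma 2, it has no mass at $t_*$. Also $A_T$ is independent of the score given the cell and level. So the target gaps at $t_*$ converge to the left side of (9). The strict inequality therefore holds for all minimizers when $\zeta$ is small enough and $\lambda$ is large enough.

Finally, these conditional laws and odds do define a population. Take the measure of the positives to be $\rho$ times that of the negatives, and normalize. ∎

**The two further claims of Section 4.** Move the missing people ($h$, or the deleted loops) from the top level to the levels that lack them, keeping their $\omega$. Every level becomes balanced, and only an $O(1/N)$ fraction of scores changes.

For independence in (a), note that the product law with the given marginals assigns more than $1/53$ to each of the 16 cells. Add a new lowest level, with $A_T$ again Bernoulli($q$), so that the total cell vector is $53N$ times this product law. The new level is balanced, so every maximizer of (3) for it has $S$ equal to the whole support of $r$. Its stage thus uses nobody else. Only the original seven cells remain afterwards, and the induction in Lemma 2 continues unchanged. The gap in (9) is divided by 53.

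### A.3 Proof of Proposition 3

We use a standard proximity argument in the style of [6]. Let $u^+(a)$ be the mass in cell $a$ that $g$ accepts and $g_0$ rejects, and let $u^-(a)$ be the reverse. Let $G$ be the linear map that sends $(x^+,x^-)$ to the totals of $x^+-x^-$ over all source groups. Every entry of $G(u^+,u^-)$ has absolute value at most $\Delta_S(g_0)$.

Suppose that $Gx=0$ for some nonzero $x\ge0$ supported within the support of $u=(u^+,u^-)$. Undoing a small multiple of the changes $x$ keeps every source group's FPR fixed. It replaces accepted people who have $\eta<t$ by an equal mass who have $\eta>t$. This strictly increases accuracy, contradicting the choice of $g$.

So $G$ vanishes only at zero on the closed face of the nonnegative orthant determined by the support of $u$. There are finitely many such faces. Compactness gives $\|u\|_1\le C\|Gu\|_\infty\le C\,\Delta_S(g_0)$, with $C$ depending only on the number and ranges of the attributes. The conclusion follows as in (6). ∎
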